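\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=$\roman*)$}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Mi}{\mathcal{M}^{\infty}}
\newcommand{\Mc}{\mathcal{M}^{c}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
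\DeclareMathOperator{\iden}{iden}
\DeclareMathOperator{\elic}{elic}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}

\title{When Are Robust Elicitable Functionals Elicitable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust elicitable functional (REF) minimises the worst-case expected score over alternatives to a baseline distribution. We ask whether it can still be backtested on data from the baseline. We fix any one regular scoring function for a real-valued functional, such as the squared or the pinball loss. Uncertainty is described by an arbitrary convex, law-invariant, and weakly compact set of likelihood ratios or, more generally, by a convex law-invariant penalty with weakly compact sublevel sets. We prove that the REF is elicitable if and only if the penalty is trivial or a multiple of the Kullback-Leibler divergence. In particular, no non-trivial uncertainty set of this kind yields an elicitable REF. We then count the moment equations needed to identify the REF on continuous, compactly supported distributions. Two equations suffice for exactly two families of non-trivial sets, the density bands and the density ratio classes. For the Kullback-Leibler ball, and every ball of a strictly convex superlinear divergence, the identification complexity and the identifiable elicitation complexity both equal three. Spectral uncertainty sets attain every complexity, including infinity.
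\end{abstract}

\section{Introduction}

A point forecast can be held to account if it targets an elicitable functional, that is, the minimiser of the expectation of a scoring function $S$. Competing forecasters are then ranked by their realised scores, and the first order condition provides a moment equation with which a single forecaster can be tested, see e.g.\ \cite{Gneiting2011} and \cite{NoldeZiegel2017}. As the distribution behind a forecast is seldom fully trusted, \cite{MiaoPesenti2024} introduce the robust elicitable functional (REF)
\begin{equation}\label{eq:intro-KL}
\argmin_{z\in\A}\;\sup_{\Q:\;D_{KL}(\Q\,\|\,\P)\le\ep}\;\E^\Q[S(z,Y)]\,,
\end{equation}
where $\P$ is the baseline probability and $D_{KL}$ the Kullback-Leibler (KL) divergence. They solve the inner problem and study existence and uniqueness of the minimiser.

The construction starts from an elicitable functional, but it returns a new functional of the baseline distribution, which a forecaster judged by $S$ has no incentive to report. This leaves open whether robustness and backtesting have been reconciled. Is there another score that rewards reporting the REF? If not, does a different description of uncertainty do better, and how much has to be reported in addition? We study these questions for
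\begin{equation}\label{eq:REF}
\Rb(Y):=\argmin_{z\in\A}\;\rho\big(S(z,Y)\big)\,,\qquad
\rho(X):=\sup_{W}\;\big\{\E[WX]-\alpha(W)\big\}\,,
\end{equation}
where $W=d\Q/d\P$ runs through the likelihood ratios and $\alpha$ is a convex, law-invariant penalty with weakly compact sublevel sets. Uncertainty sets, such as the one in \eqref{eq:intro-KL}, are the penalties with values in $\{0,\infty\}$. No smoothness is asked of $\alpha$ or $\rho$. The forecast is real-valued, and $S$ is a single fixed score satisfying the regularity conditions of Assumption~\ref{asm}. These hold for the usual scores of means, quantiles, and expectiles.

Our first finding is that, apart from having no uncertainty at all, the REF is elicitable only when $\alpha$ is a multiple of the KL divergence (Theorem~\ref{thm:one}). Thus the KL \emph{penalty} preserves elicitability, while the KL \emph{ball} and every other non-trivial uncertainty set in our class destroy it. Our second finding is a classification of the uncertainty sets whose REF is identified by two moment equations (Theorem~\ref{thm:two}). Divergence balls are not among them, and we deduce that \eqref{eq:intro-KL} requires exactly two auxiliary forecasts (Theorem~\ref{thm:three}). Table~\ref{tab} collects the results. None of its entries depends on the score, although the REF itself does.

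\begin{table}[ht]
\centering
\caption{Identification and elicitation complexity (Definition~\ref{def:complexity}) of the REF of a regular score, on continuous and compactly supported distributions.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Description of uncertainty & $\iden$ & $\elic$\\
\midrule
None, or KL penalty & $1$ & $1$\\
Density band $a\le W\le b$ & $2$ & $2$\\
Density ratio class $\operatorname{ess\,sup}W\le\beta\operatorname{ess\,inf}W$ & $2$ & $\ge2$\\
Every other uncertainty set as in Definition~\ref{def:penalty} & $\ge3$ & $\ge3$\\
\midrule
KL ball, or ball of a strictly convex superlinear divergence & $3$ & $3$\\
Spectral set whose spectrum has $N\le\infty$ points of increase & $N+1$ & $N+1$\\
\bottomrule
\end{tabular}
\end{table}

Minimisers of worst-case expected scores have been studied from several sides. \cite{GrunwaldDawid2004} show that they are Bayes acts against a maximum entropy distribution, and \cite{RighiEtAl2022} treat them as risk measures. \cite{BailieDerr2025} regard them as properties of a \emph{set} of distributions, for which the worst-case score is by definition the criterion of elicitation. In our setting the forecast is evaluated by an ordinary average over observations, as it is in a backtest.

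The closest results concern the \emph{value} $\rho$ rather than the minimiser $\Rb$. Elicitable convex risk measures are shortfall risk measures and the coherent ones are expectiles; see \cite{Weber2006}, \cite{BelliniBignozzi2015}, \cite{Ziegel2016}, and \cite{DelbaenEtAl2016}. \cite{EmbrechtsEtAl2021} single out the Expected Shortfall (ES) among coherent Bayes risk measures, and the entropic risk measures among elicitable ones. Elicitation complexity is due to \cite{LambertEtAl2008}, and for spectral risk measures it is determined by \cite{FisslerZiegel2016} and \cite{FrongilloKash2021}. These results do not decide ours. For instance, an expectile $\rho$ other than the mean is elicitable, yet the REF it generates is not. The KL penalty is the multiplier criterion of \cite{HansenSargent2001}, which \cite{Strzalecki2011} characterises through axioms on preferences and \cite{KupperSchachermayer2009} through time consistency. Theorem~\ref{thm:one} recovers it from the solutions of a single one-dimensional decision problem. Its easy direction, that an exponentiated score elicits its own minimiser, already appears in \citet[Lemma~2]{MiaoPesenti2024}. Our upper bounds likewise rest on known dual formulas. The contribution lies in the converse statements and the lower bounds.

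The proofs use that a score takes the same value at one observation below and one above the forecast. Moving mass between these two observations leaves the law of the score, and hence the worst-case weights, unchanged, while it acts linearly on the first order condition. Any moment equations that certify the forecast must therefore encode the worst-case weights. Translation and scale invariance then leave very few possibilities.

The remainder is structured as follows. Section~\ref{sec:REF} introduces the setting and this family of distributions. Section~\ref{sec:one} characterises elicitability, and Section~\ref{sec:two} identifiability by two equations. Section~\ref{sec:appl} treats divergence balls and spectral sets.

\section{Robust elicitable functionals and worst-case weights}\label{sec:REF}

We first specify the admissible penalties and scores. We then derive the first order condition of the REF and construct the distributions used in all lower bounds.

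\subsection{Penalties and scoring functions}

Let $(\Omega,\mathfrak F,\P)$ be an atomless probability space and $\A\subseteq\R$ an open interval. We write $\Mi$ for the distributions with compact support in $\A$ and $\Mc\subset\Mi$ for those without atoms. A random variable (rv) $X$ has distribution function $F_X$ and left quantile function $q_X$. A \textbf{likelihood ratio} is a rv $W\ge0$ with $\E[W]=1$.

\begin{definition}[Penalties and uncertainty sets]\label{def:penalty}
A \textbf{penalty} is a convex and law-invariant map $\alpha$ from the likelihood ratios to $[0,\infty]$, with $\inf\alpha=0$, such that $\{\alpha\le c\}$ is weakly compact in $L^1$ for all $c<\infty$. An \textbf{uncertainty set} is a non-empty, convex, law-invariant, and weakly compact set $\cW$ of likelihood ratios. We identify it with the penalty that is $0$ on $\cW$ and $\infty$ elsewhere, and call $\cW=\{1\}$ \textbf{trivial}.
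\end{definition}

For convex sets, weak compactness amounts to closedness and uniform integrability. For bounded $X$ the supremum in \eqref{eq:REF} is thus attained. The set $\partial\rho(X)$ of maximisers is convex, weakly compact, and contained in $\{\alpha\le2\|X\|_\infty\}$, and
\begin{equation}\label{eq:subgradient}
\rho(X')\ge\rho(X)+\E[W(X'-X)]\qquad\text{for all } W\in\partial\rho(X)\text{ and bounded }X'.
\end{equation}
Moreover $\rho(0)=0$, and $\rho(X+c)=\rho(X)+c$ and $\partial\rho(X+c)=\partial\rho(X)$ for $c\in\R$. For an uncertainty set we also have $\rho(rX)=r\rho(X)$ and $\partial\rho(rX)=\partial\rho(X)$ for $r>0$.

The following assumption is in force throughout.

\begin{assumption}[Regular score]\label{asm}
The function $S\colon\A\times\A\to[0,\infty)$ is continuous, $S(y,y)=0$, and:
\begin{enumerate}
\item $S$ is Lipschitz in $z$, uniformly on compact subsets of $\A\times\A$. On $\{z\ne y\}$ the derivative $D:=\partial S/\partial z$ exists, is continuous, and satisfies $(z-y)D(z,y)>0$. We set $D(y,y):=0$.
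\item If $F\in\Mc$ and $\int D(z,y)\,dF(y)=0$, then $z$ minimises $\int S(\cdot,y)\,dF(y)$.
\item $S(z,\cdot)$ is strictly decreasing to the left of $z$ and strictly increasing to its right. For every $c>0$ there is a $z$ such that $S(z,\cdot)$ exceeds $c$ on both sides of $z$.
\end{enumerate}
\end{assumption}

Convexity of $S$ is not required. The assumption covers the squared, pinball, and asymmetric squared losses on $\R$. It also covers the homogeneous scores of every degree for the mean, quantiles, and expectiles on $(0,\infty)$, see \cite{NoldeZiegel2017}. In each case $D(z,y)$ is the usual identification function multiplied by a positive continuous function of $z$.

\subsection{Worst-case weights}

The next lemma collects standard consequences of law invariance, see e.g.\ \citet[Chapter~4]{FollmerSchied2016}.

\begin{lemma}\label{lem:weights}
Let $\alpha$ be a penalty and $X$ a bounded rv with law $\mu$.
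\begin{enumerate}
\item $\rho(X)$ depends only on $\mu$, and we write $\rho(\mu)$. It is continuous along weakly convergent sequences of laws supported in a common compact interval.
\item If $\mu$ has no atoms, then $\partial\rho(X)=\{w(X):w\in\partial(\mu)\}$ for a convex and weakly compact set $\partial(\mu)\subset L^1(\mu)$ that depends only on $\mu$. Each $w\in\partial(\mu)$ is non-negative and non-decreasing, with $\int w\,d\mu=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
As the space is atomless, $X=q_X(U)$ for a uniform rv $U$. Given $W$, the rv $W':=q_W(U)$ has the same penalty, and Hoeffding's covariance formula yields
\begin{equation}\label{eq:hoeffding}
\E[W'X]-\E[WX]=\iint\big(\min\{F_W(v),F_X(x)\}-\P(W\le v,X\le x)\big)\,dv\,dx\ge0\,.
\end{equation}
Hence $\rho(X)=\max_W\{\int_0^1q_Wq_X\,du-\alpha(W)\}$, which depends only on $\mu$. A weakly convergent sequence as in $i)$ is realised by uniformly bounded rvs $X_j\to X$ a.s. By uniform integrability, $\E[W|X_j-X|]\to0$ uniformly on sublevel sets of $\alpha$, and thus $\rho(X_j)\to\rho(X)$.

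If $\mu$ has no atoms, then $U=F_X(X)$. For $W\in\partial\rho(X)$ we have equality in \eqref{eq:hoeffding}. The integrand is non-negative and right-continuous, so $(W,X)$ and $(W',X)$ have the same law. Therefore $W=q_W(F_X(X))$ a.s. Whether $w(X)$ is a maximiser depends only on $w$ and $\mu$, and $w\mapsto w(X)$ is a linear isometry, which gives $ii)$.
\end{proof}

We call the elements of $\partial(\mu)$ \textbf{worst-case weights}. By the lemma, the REF in \eqref{eq:REF} depends only on the distribution $F\in\Mi$ of $Y$, and we write $\Rb(F)$. It is set-valued in general and single-valued for, e.g., the squared loss. Its first order condition is a saddle point property in the spirit of \cite{GrunwaldDawid2004}.

\begin{lemma}[First order condition]\label{lem:foc}
Let $Y$ have distribution $F\in\Mc$. Then $z\in\Rb(F)$ if and only if $\E[WD(z,Y)]=0$ for some $W\in\partial\rho(S(z,Y))$.
\end{lemma}

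\begin{proof}
Given such a $W$, the law of $Y$ under $W\,d\P$ lies in $\Mc$. Assumption~\ref{asm}~$ii)$ gives $\E[WS(z',Y)]\ge\E[WS(z,Y)]$ for all $z'$, and $z\in\Rb(F)$ follows from \eqref{eq:subgradient}.

Conversely, let $z\in\Rb(F)$, $h_j\downarrow0$, and $W_j\in\partial\rho(S(z+h_j,Y))$. The $W_j$ lie in one sublevel set of $\alpha$, so a subsequence converges weakly to some $W^+$. As $\alpha$ is weakly lower semicontinuous and $S(z+h_j,Y)\to S(z,Y)$ uniformly, $W^+\in\partial\rho(S(z,Y))$. The quotients $\Delta_j:=(S(z+h_j,Y)-S(z,Y))/h_j$ are uniformly bounded and converge a.s.\ to $D(z,Y)$. By \eqref{eq:subgradient} and optimality of $z$ we have $\E[W_j\Delta_j]\ge0$, and uniform integrability yields $\E[W^+D(z,Y)]\ge0$. With $h_j\uparrow0$ we similarly find $W^-\in\partial\rho(S(z,Y))$ with $\E[W^-D(z,Y)]\le0$. A convex combination of $W^+$ and $W^-$ has the required property.
\end{proof}

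Worst-case weights need not be unique. The following separation argument allows us to work with a single one.

\begin{lemma}\label{lem:common}
Let $\mu$ be atomless with compact support and $\cN\subseteq L^\infty(\mu)$ a linear space. Suppose that for each $n\in\cN$ there is a $w\in\partial(\mu)$ with $\int wn\,d\mu=0$. Then one $w\in\partial(\mu)$ satisfies $\int wn\,d\mu=0$ for all $n\in\cN$.
\end{lemma}

\begin{proof}
For $n_1,\dots,n_j\in\cN$, the set $\{(\int wn_i\,d\mu)_{i\le j}:w\in\partial(\mu)\}\subset\R^j$ is convex and compact. If it missed the origin, strict separation would give a linear combination $n$ of the $n_i$ with $\int wn\,d\mu>0$ for all $w\in\partial(\mu)$, contrary to the hypothesis. Thus the weakly compact sets $\{w\in\partial(\mu):\int wn\,d\mu=0\}$, $n\in\cN$, have the finite intersection property.
\end{proof}

\subsection{Distributions with a prescribed law of the score}\label{sec:family}

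Fix $K>0$ and a $z$ such that $S(z,\cdot)$ exceeds $1+K$ on both sides of $z$. For $\ell\in[0,K]$, let $y_-(\ell)<z<y_+(\ell)$ be the two solutions of $S(z,y)=1+\ell$, and set
\[
d_-(\ell):=D(z,y_-(\ell))\,,\qquad d_+(\ell):=-D(z,y_+(\ell))\,.
\]
The maps $y_\pm$ are continuous and injective, so $d_\pm$ are continuous and bounded below by some $c_0>0$.

Let $\mu$ be an absolutely continuous law on $[0,K]$ and $n$ a Borel function with $|n|\le c_0$. Draw $L$ from $\mu$. Given $L$, set $Y=y_-(L)$ with probability $\frac{d_++n}{d_-+d_+}(L)$, and $Y=y_+(L)$ otherwise. We denote the distribution of $Y$ by $F_{\mu,n}\in\Mc$. For any Borel function $v$ that is integrable under every element of $\Mc$,
\begin{equation}\label{eq:fg}
\int v\,dF_{\mu,n}=\int f\,d\mu+\int g\,n\,d\mu\,,\qquad
f:=\frac{d_+v(y_-)+d_-v(y_+)}{d_-+d_+}\,,\quad g:=\frac{v(y_-)-v(y_+)}{d_-+d_+}\,.
\end{equation}
Here $f$ and $g$ are essentially bounded, since $v(y_\pm)$ are integrable against every Lebesgue density on $[0,K]$. Equation~\eqref{eq:fg} also shows that $F_{\mu,n}$ is affine in the pair of measures $(\mu,n\,d\mu)$.

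By construction $S(z,Y)=1+L$ and $\E[D(z,Y)\,|\,L]=n(L)$. Lemmas~\ref{lem:weights} and~\ref{lem:foc} therefore give
\begin{equation}\label{eq:key}
z\in\Rb(F_{\mu,n})\quad\Longleftrightarrow\quad\int wn\,d\mu=0\ \text{ for some }w\in\partial(\mu)\,.
\end{equation}
The set $\partial(\mu)$ does not depend on $n$, and $z\in\Rb(F_{\mu,0})$ for every $\mu$.

\section{Elicitability and the Kullback-Leibler penalty}\label{sec:one}

We call $\Rb$ \textbf{elicitable} on a class of distributions if there is a function $\tilde S$, integrable in its second argument, with $\Rb(F)=\argmin_{z}\int\tilde S(z,y)\,dF(y)$ for all $F$ in the class. The function $\tilde S$ may be unrelated to $S$.

\begin{theorem}[Elicitability of the REF]\label{thm:one}
Let $S$ satisfy Assumption~\ref{asm} and let $\alpha$ be a penalty. Then the following are equivalent:
\begin{enumerate}
\item $\Rb$ is elicitable on $\Mi$.
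\item $\Rb$ is elicitable on $\Mc$.
\item The level set $\{F\in\Mc:z\in\Rb(F)\}$ is convex for every $z\in\A$.
\item Either $\alpha$ is trivial, or $\alpha(W)=\frac1\gamma\E[W\log W]$ for some $\gamma\in(0,\infty)$.
\end{enumerate}
In particular, the REF of a non-trivial uncertainty set is never elicitable.
\end{theorem}

\begin{proof}
Under $iv)$ we have $\rho(X)=\E[X]$ or $\rho(X)=\frac1\gamma\log\E[e^{\gamma X}]$, so that $S$ or $e^{\gamma S}$ elicits $\Rb$. Clearly $i)$ implies $ii)$, and $ii)$ implies $iii)$ because expected scores are affine in $F$. Assume $iii)$. Fix $K$ and $z$ as in Section~\ref{sec:family}, and let $\mu_0$ be uniform on $[0,K]$.

\smallskip\noindent\underline{Part 1:} We show that all worst-case weights are multiples of one function. Let $\cN$ consist of the $n\in L^\infty(\mu_0)$ with $\int wn\,d\mu_0=0$ for some $w\in\partial(\mu_0)$. This set is closed under scalar multiplication. If $n_1,n_2\in\cN$ are bounded by $c_0$, then $F_{\mu_0,(n_1+n_2)/2}$ is the midpoint of $F_{\mu_0,n_1}$ and $F_{\mu_0,n_2}$, so $(n_1+n_2)/2\in\cN$ by \eqref{eq:key} and $iii)$. Hence $\cN$ is a linear space, and Lemma~\ref{lem:common} provides $h\in\partial(\mu_0)$ with $\int hn\,d\mu_0=0$ for all $n\in\cN$.

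Let $\mu$ have a bounded density $p$ with respect to $\mu_0$ and let $w\in\partial(\mu)$. Choose $\delta\in(0,1)$ with $\delta p\le1$ and set $\nu:=(\mu_0-\delta\mu)/(1-\delta)$. If $|n|\le c_0$ and $\int wn\,d\mu=0$, then $F_{\mu,n}$ and $F_{\nu,0}$ lie in the level set of $z$, and so does
\[
\delta F_{\mu,n}+(1-\delta)F_{\nu,0}=F_{\mu_0,\,\delta pn}\,.
\]
Thus $pn\in\cN$, that is, $\int hn\,d\mu=0$. Applying this to a small multiple of $n-\int wn\,d\mu$, with $n$ an arbitrary bounded function, we obtain
\begin{equation}\label{eq:proportional}
h=\Big(\int h\,d\mu\Big)\,w\qquad\mu\text{-a.e.}
\end{equation}

\smallskip\noindent\underline{Part 2:} We show that $h$ is exponential, using right-continuous versions of all weights. Let $0<x<x+2s<K$ and choose an open interval $J\supset[x,x+s]$ such that $J$ and $J+s$ lie in $(0,K)$. If $w$ is a worst-case weight of the uniform law on $J$, then $w(\cdot-s)$ is one of the uniform law on $J+s$. By \eqref{eq:proportional}, both $h$ and $h(\cdot+s)$ are multiples of $w$ on $J$. Consequently
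\[
h(x)\,h(x+2s)=h(x+s)^2\,.
\]
If $h(x)=0$ for some $x\in(0,K)$, then $h$ vanishes on $(0,(x+K)/2)$, and by iteration on $(0,K)$. This contradicts $\int h\,d\mu_0=1$. Hence $\log h$ is a non-decreasing solution of Jensen's equation, and $h(x)$ is a positive multiple of $e^{\gamma x}$ for some $\gamma\ge0$.

\smallskip\noindent\underline{Part 3:} By \eqref{eq:proportional} and translation invariance,
\begin{equation}\label{eq:esscher}
\partial\rho(X)=\big\{e^{\gamma X}/\E[e^{\gamma X}]\big\}
\end{equation}
whenever $X$ has a bounded Lebesgue density and takes values in an interval of length $K$. These classes of rvs increase with $K$, and any one of their members determines $\gamma$. So $\gamma$ does not depend on $K$, and \eqref{eq:esscher} holds for all bounded $X$ with bounded density. For such $X$, the convex function $t\mapsto\rho(tX)$ has subgradient $\E[Xe^{\gamma tX}]/\E[e^{\gamma tX}]$ at each $t>0$. Integrating over $(0,1)$ gives $\rho(X)=\frac1\gamma\log\E[e^{\gamma X}]$ if $\gamma>0$ and $\rho(X)=\E[X]$ if $\gamma=0$. This extends to all bounded $X$ by Lemma~\ref{lem:weights}~$i)$. Finally, a penalty is convex and lower semicontinuous, so by the Fenchel-Moreau theorem it is determined by $\rho$. This proves $iv)$.
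\end{proof}

\begin{remark}\label{rem:scope}
The restrictions in Definition~\ref{def:penalty} matter, as the squared loss shows. The set of all likelihood ratios is not weakly compact, and its REF is the midrange, which has convex level sets. A $2$-Wasserstein ball of radius $\ep$ transports mass instead of reweighting it. Its worst-case expected score is $(\|Y-z\|_2+\ep)^2$, so the minimiser remains the mean.
\end{remark}

\section{Higher order identifiability}\label{sec:two}

A functional that is not elicitable may become so when further quantities are reported, as ES does together with the Value-at-Risk \citep{FisslerZiegel2016}. In this section we determine the uncertainty sets for which one additional moment equation is enough.

\subsection{Identification and elicitation complexity}

The following is the set-valued form of the complexities of \cite{FrongilloKash2021} for identifiable reports.

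\begin{definition}[Complexity]\label{def:complexity}
We say that $k$ \textbf{equations identify} $\Rb$ if there are a set $\Theta$ of reports, a map $\pi\colon\Theta\to\A$, and Borel functions $V_\theta\colon\A\to\R^k$, integrable under all $F\in\Mc$, such that
\[
\Rb(F)=\pi\big(\Gamma(F)\big)\quad\text{for all }F\in\Mc\,,\qquad\text{where}\quad
\Gamma(F):=\Big\{\theta\in\Theta:\int V_\theta\,dF=0\Big\}\,.
\]
\begin{enumerate}
\item The \textbf{identification complexity} $\iden(\Rb)$ is the smallest such $k\ge1$.
\item The \textbf{elicitation complexity} $\elic(\Rb)$ is the smallest such $k\ge1$ for which, in addition, $\Theta\subseteq\R^k$ and $\Gamma$ is elicitable on $\Mc$.
\end{enumerate}
Either is infinite if no such $k$ exists.
\end{definition}

Thus $\iden(\Rb)\le\elic(\Rb)$. The first counts the equations of a calibration test and the second the forecasts in a comparative backtest. For other functionals the two can be arbitrarily far apart \citep{Jia2026}. All our lower bounds are for $\iden$. They therefore hold for reports of any dimension and require no regularity in $\theta$.

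Let $\cP$ be the set of laws on $[0,1]$ whose Lebesgue density is bounded and bounded away from zero. The next lemma says that each equation is spent either on restricting the law of the score or on spanning the worst-case weights.

\begin{lemma}\label{lem:structure}
Suppose that $k$ equations identify $\Rb$, and let $\mu\in\cP$. Then there are $p\in\{1,\dots,k\}$, a $p$-dimensional space $\cG\subset L^\infty[0,1]$, and functions $f_{p+1},\dots,f_k\in L^\infty[0,1]$ with $\int f_j\,d\mu=0$, with the following properties. Let $\nu$ be an absolutely continuous law on $[0,1]$ with $\int f_j\,d\nu=0$ for all $j>p$.
\begin{enumerate}
\item If $\nu$ is sufficiently close to $\mu$ in total variation and $\partial(\nu)=\{w\}$, then $w$ agrees $\nu$-a.e.\ with an element of $\cG$.
\item If $p=1$, then $\partial(\nu)$ contains an element of $\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $K=1$ in Section~\ref{sec:family}. As $z\in\Rb(F_{\mu,0})$, there is a $\theta\in\Gamma(F_{\mu,0})$ with $\pi(\theta)=z$. Let $f_j,g_j$ be the functions that \eqref{eq:fg} assigns to the $j$-th component of $V_\theta$, so that $\int f_j\,d\mu=0$ for all $j$. After multiplying $V_\theta$ by an invertible matrix, $g_1,\dots,g_p$ are linearly independent and $g_{p+1},\dots,g_k$ vanish a.e., for some $p\ge0$. Set $\cG:=\spn\{g_1,\dots,g_p\}$. If $|n|\le c_0$ and
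\begin{equation}\label{eq:system}
\int f_j\,d\nu+\int g_j\,n\,d\nu=0\,,\qquad j=1,\dots,k\,,
\end{equation}
then $z\in\Rb(F_{\nu,n})$, and by \eqref{eq:key} we have $\int wn\,d\nu=0$ for some $w\in\partial(\nu)$. The equations with $j>p$ hold by the hypothesis on $\nu$. Let $\cN:=\{n\in L^\infty(\nu):\int g_jn\,d\nu=0,\ j\le p\}$. By linear algebra, any $w\in L^1(\nu)$ that annihilates $\cN$ agrees $\nu$-a.e.\ with an element of $\cG$.

Suppose first that $\int f_j\,d\nu=0$ for all $j$. Then every small $n\in\cN$ solves \eqref{eq:system}, so Lemma~\ref{lem:common} shows that $\partial(\nu)$ contains an element of $\cG$. The choice $\nu=\mu$ gives $p\ge1$ and, if $p=1$, also $\int g_1\,d\mu\ne0$.

For $ii)$, put $\nu_s:=(1-s)\mu+s\nu$. For small $s>0$ the constant $n:=-s\int f_1\,d\nu/\int g_1\,d\nu_s$ is bounded by $c_0$ and solves \eqref{eq:system} for $\nu_s$. Worst-case weights integrate to one, so $n=0$. Thus $\int f_1\,d\nu=0$ and the previous paragraph applies.

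For $i)$, note that as $\nu\to\mu$ in total variation, the matrix $(\int g_ig_j\,d\nu)_{i,j\le p}$ tends to an invertible matrix and $\int f_j\,d\nu\to0$. For $\nu$ close to $\mu$, \eqref{eq:system} therefore has a solution $n_0\in\cG$ with $|n_0|\le c_0/2$. For $n\in\cN$ with $|n|\le c_0/2$, the function $n_0+n$ is a solution too. The unique weight $w$ annihilates both, hence it annihilates $\cN$.
\end{proof}

\subsection{Uncertainty sets that require two equations}

\begin{definition}[Bands and ratio classes]
For $0\le a<1<b<\infty$, the \textbf{density band} is the set of likelihood ratios with $a\le W\le b$. For $1<\beta<\infty$, the \textbf{density ratio class} is the set of likelihood ratios with $c\le W\le\beta c$ for some $c>0$.
\end{definition}

Both are uncertainty sets. For a band, $\rho$ is a mixture of the mean and ES \citep{RockafellarUryasev2002}, and for a ratio class it is an expectile \citep{BelliniEtAl2014}. In either case the worst-case weight is a multiple of the step function
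\[
w_t(x):=a+(b-a)\Id_{\{x>t\}}\,,
\]
where for the ratio class $a,b>0$ are any numbers with $b/a=\beta$.

\begin{proposition}\label{prop:two}
Write $S=S(z,y)$ and $D=D(z,y)$, and let $\Theta=\A\times\R$ and $\pi(z,t)=z$.
\begin{enumerate}
\item For a density band, $V_{z,t}=\big(w_t(S)-1,\;w_t(S)D\big)$ identifies $\Rb$, and the corresponding $\Gamma$ is elicited by the score $t+(S-t)w_t(S)$.
\item For a density ratio class, $V_{z,t}=\big((S-t)w_t(S),\;w_t(S)D\big)$ identifies $\Rb$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X$ be a bounded rv without atoms. This includes $X=S(z,Y)$ for $F_Y\in\Mc$, as $S(z,\cdot)$ takes each value at most twice.

For $W$ in the band and any $t$, we have $\E[WX]\le t+\E[(X-t)w_t(X)]$, with equality if and only if $W=w_t(X)$. The equation $\E[w_t(X)]=1$ has a solution. Hence the minimum of the right-hand side over $t$ is $\rho(X)$. It is attained exactly at the solutions $t$, and for these $\partial\rho(X)=\{w_t(X)\}$.

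For the ratio class, let $t$ be the unique solution of $\E[(X-t)w_t(X)]=0$. If $ca\le W\le cb$, then $\E[W(X-t)]\le c\,\E[(X-t)w_t(X)]=0$, with equality if and only if $W=c\,w_t(X)$. Hence $\rho(X)=t$ and $\partial\rho(X)=\{w_t(X)/\E[w_t(X)]\}$.

In both cases the claim now follows from Lemma~\ref{lem:foc}.
\end{proof}

The main result of this section is that there are no further examples.

\begin{theorem}[Identification by two equations]\label{thm:two}
Let $S$ satisfy Assumption~\ref{asm} and let $\cW$ be an uncertainty set. Then:
\begin{enumerate}
\item $\iden(\Rb)=1$ if and only if $\cW$ is trivial.
\item $\iden(\Rb)=2$ if and only if $\cW$ is a density band or a density ratio class.
\end{enumerate}
For every other uncertainty set, $\elic(\Rb)\ge\iden(\Rb)\ge3$.
\end{theorem}

\begin{proof}
If $\cW$ is trivial, then $D$ identifies $\Rb$ by Lemma~\ref{lem:foc}. Now let $\cW$ be non-trivial and $k:=\iden(\Rb)\le2$. In view of Proposition~\ref{prop:two}, it remains to show that $k=2$ and that $\cW$ is a band or a ratio class. Let $U$ be a uniform rv.

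\smallskip\noindent\underline{Part 1:} We find $\mu\in\cP$ such that $\partial(\mu)=\{w\}$ and $w$ is not affine. Let $C$ be the separable Banach space of $\psi\in C^1[0,1]$ with $\psi(0)=\psi(1)=0$, and put $X_\psi:=U+\psi(U)$. If $\psi'>-1$, the law of $X_\psi$ lies in $\cP$. Let $O\subset C$ be the open set of those $\psi$ with $\psi'>-1$ for which $X=X_\psi$ satisfies
\begin{equation}\label{eq:not-affine}
\rho(X)>\E[X]+\frac{\Var(X)}{\E[X]}\,.
\end{equation}
To see that $O$ is non-empty, take a non-constant $W\in\cW$. Then $\rho(U)\ge\E[q_W(U)U]>\frac12$. For $X=sU+\frac{1-s}2$, inequality \eqref{eq:not-affine} reads $s(\rho(U)-\frac12)>s^2/6$, which holds for small $s\in(0,1)$. This $X$ is the a.s.\ limit of $sU+\frac{1-s}2\big(1+U^j-(1-U)^j\big)$ as $j\to\infty$, and these rvs have the form $X_\psi$ with $\psi'>-1$. By Lemma~\ref{lem:weights}~$i)$ they satisfy \eqref{eq:not-affine} for large $j$.

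By Mazur's theorem, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set \citep[Theorem~1.20]{Phelps1993}. Choose a point $\psi\in O$ of differentiability of $\psi\mapsto\rho(X_\psi)$, and let $\mu$ be the law of $X:=X_\psi$. By \eqref{eq:subgradient}, all $W\in\partial\rho(X)$ give the same value of $\E[W\chi(U)]$ for each $\chi\in C$. As they are functions of $U$, they coincide, and $\partial(\mu)=\{w\}$.

If $w$ were affine, then $w(\ell)=1+\kappa(\ell-\E[X])$, and $w\ge0$ would force $\kappa\le1/\E[X]$. Then $\rho(X)=\E[X]+\kappa\Var(X)$ would contradict \eqref{eq:not-affine}. We apply Lemma~\ref{lem:structure} to this $\mu$.

\smallskip\noindent\underline{Part 2:} We show that $p=1$. Otherwise $p=k=2$, and Lemma~\ref{lem:structure}~$i)$ imposes no moment condition on $\nu$. For small $\delta>0$, let $(r,s)$ range over the open triangle $\{s<0,\ r+s>1,\ r<1+\delta\}$. The law of $(X-s)/r$ is supported in $[0,1]$ and has a positive density on $J:=(\delta,1-\delta)$. Its unique worst-case weight is $w(r\ell+s)$. It tends to $\mu$ in total variation as $\delta\to0$, because translations and dilations act continuously on $L^1$. So for small $\delta$, all functions $\ell\mapsto w(r\ell+s)$ on $J$ lie in the space $\cG|_J$, of dimension at most two.

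Regarded as Schwartz distributions on $J$, these functions depend smoothly on $(r,s)$. A finite-dimensional space is closed, so $\cG|_J$ also contains their second partial derivatives
\[
w''(r\ell+s)\,,\qquad \ell\,w''(r\ell+s)\,,\qquad \ell^2\,w''(r\ell+s)\,.
\]
In particular $w''(r\ell+s)$ is a bounded function. The three functions are linearly dependent, so the product of $w''(r\ell+s)$ with a non-zero polynomial vanishes a.e. Hence $w''=0$ on $rJ+s\supseteq(2\delta,1-2\delta)$. Letting $\delta\to0$ shows that $w$ is affine, a contradiction.

\smallskip\noindent\underline{Part 3:} We derive an equation for $w$. Since $p=1$, we have $\cG=\spn\{w\}$ and $w$ is bounded. Put $f:=f_2$ if $k=2$ and $f:=0$ if $k=1$, and let
\[
B:=\Big\{\nu\in\cP:\int f\,d\nu=0\Big\}\ni\mu\,.
\]
By Lemma~\ref{lem:structure}~$ii)$, for all $\nu\in B$,
\begin{equation}\label{eq:on-B}
\frac{w}{\int w\,d\nu}\in\partial(\nu)\qquad\text{and hence}\qquad\rho(\nu)=\frac{\int\ell\,w(\ell)\,d\nu(\ell)}{\int w\,d\nu}\,.
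\end{equation}
Define $G(\ell):=\int_0^\ell w(x)\,dx$ and $H_t(\ell):=(\ell-t)w(\ell)-G(\ell)$. We claim that
\begin{equation}\label{eq:H}
H_{\rho(\nu)}\in\spn\{1,f\}\qquad\text{for all }\nu\in B\,.
\end{equation}
Let $\eta\in L^\infty[0,1]$ satisfy $\int\eta\,d\ell=\int f\eta\,d\ell=0$. For small $|s|$, the law $\nu_s:=\nu+s\eta\,d\ell$ lies in $B$. Its quantile function $q_s$ satisfies $\|q_s-q_0\|_\infty=O(|s|)$, as the density of $\nu$ is bounded away from zero. The function $G$ is Lipschitz and a.s.\ has derivative $w$ at $q_0(U)$. By dominated convergence,
\[
s\int G\eta\,d\ell=\E\big[G(q_s(U))-G(q_0(U))\big]=\E\big[w(q_0(U))\,(q_s(U)-q_0(U))\big]+o(s)\,.
\]
Together with \eqref{eq:subgradient} and the first part of \eqref{eq:on-B}, this gives
\[
\big(\rho(\nu_s)-\rho(\nu)\big)\int w\,d\nu\ \ge\ s\int G\eta\,d\ell+o(s)\,.
\]
By the second part of \eqref{eq:on-B}, the left-hand side equals $s\int(\ell-\rho(\nu))\,w\,\eta\,d\ell+o(s)$. As $s$ may have either sign, $\int H_{\rho(\nu)}\,\eta\,d\ell=0$, which proves \eqref{eq:H}.

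\smallskip\noindent\underline{Part 4:} We solve \eqref{eq:H}. As measures on $(0,1)$, $dH_t=(\ell-t)\,dw$. Since $w$ is not constant, this shows:
\begin{equation}\label{eq:step}
\text{if $H_t$ is a.e.\ constant, then $t\in(0,1)$ and $w=w_t$ a.e., for some $0\le a<b$.}
\end{equation}

\emph{Case A: $\rho$ is not constant on $B$.} Subtracting two instances of \eqref{eq:H} gives $w\in\spn\{1,f\}$. As $w$ is not constant, $\int w\,d\mu=1$, and $\int f\,d\mu=0$, the function $f$ is a non-zero multiple of $w-1$. Then \eqref{eq:H} gives $H_0\in\spn\{1,w\}$, so $H_t=H_0-tw$ is constant for some $t$. By \eqref{eq:step}, $w=w_t$, and $a<1<b$ because $\int w\,d\mu=1$. Thus $B=\{\nu\in\cP:\int w_t\,d\nu=1\}$. By \eqref{eq:on-B} and the proof of Proposition~\ref{prop:two}, $\rho$ agrees on $B$ with the functional $\rho^*$ of the band with bounds $a,b$.

\emph{Case B: $\rho$ equals a constant $t$ on $B$.} Then $t\in(0,1)$, and $\int(\ell-t)w\,d\nu=0$ for all $\nu\in B$ by \eqref{eq:on-B}. Hence $(\ell-t)w\in\spn\{1,f\}$, and integration against $\mu$ shows that $f$ is a non-zero multiple of $(\ell-t)w$. By \eqref{eq:H}, $G\in\spn\{1,(\ell-t)w\}$. Letting $\ell\to t$ identifies the constant term, so that for some $\kappa\in\R$,
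\[
\frac{G(\ell)-G(t)}{\ell-t}=\kappa\,w(\ell)\qquad\text{for a.e. }\ell\,.
\]
The left-hand side is the average of $w$ between $t$ and $\ell$. It is at most $w(\ell)$ for $\ell>t$ and at least $w(\ell)$ for $\ell<t$. Since $\int(\ell-t)w\,d\mu=0$, the weight $w$ is positive on a set of positive measure on each side of $t$. Therefore $\kappa=1$ and $H_t$ is constant. By \eqref{eq:step}, $w=w_t$, now with $a>0$, and $B=\{\nu\in\cP:\int(\ell-t)w_t\,d\nu=0\}$. By the proof of Proposition~\ref{prop:two}, $\rho$ agrees on $B$ with the functional $\rho^*$ of the ratio class with $\beta=b/a$.

In both cases $f\ne0$, so $k=2$.

\smallskip\noindent\underline{Part 5:} We extend the identity $\rho=\rho^*$ from $B$ to all laws. Let $Z$ be a bounded rv with bounded density. Choose $x$ with $\E[w_x(Z)]=1$ in Case~A, and with $\E[(Z-x)w_x(Z)]=0$ in Case~B. For small $r>0$, the law $\nu$ of $t+r(Z-x)$ is supported in $[0,1]$, has a bounded density, and satisfies $\int f\,d\nu=0$. Hence $(1-\delta)\nu+\delta\mu\in B$ for all $\delta\in(0,1)$, and Lemma~\ref{lem:weights}~$i)$ gives $\rho(\nu)=\rho^*(\nu)$. Both functionals commute with increasing affine maps, so $\rho(Z)=\rho^*(Z)$. By Lemma~\ref{lem:weights}~$i)$ again, this holds for all bounded $Z$. A closed convex subset of $L^1$ is determined by its support function, thus $\cW$ is the band or the ratio class found in Part~4.
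\end{proof}

\section{Application to divergence balls and spectral sets}\label{sec:appl}

We now compute both complexities for two widely used families of uncertainty sets.

\subsection{Divergence balls}

Let $\phi\colon[0,\infty)\to[0,\infty)$ be continuous and strictly convex, with $\phi(1)=0$ and $\phi(u)/u\to\infty$ as $u\to\infty$. For $\ep\in(0,\infty)$, the \textbf{divergence ball} $\{W:\E[\phi(W)]\le\ep\}$ is an uncertainty set, by Fatou's lemma and the criterion of de la Vall\'ee Poussin. The conjugate $\phi^*(x):=\max_{u\ge0}\{ux-\phi(u)\}$ is continuously differentiable. Its derivative is the unique maximiser, which is non-decreasing in $x$ with limits $0$ and $\infty$.

The score in the next theorem is the integrand of the known dual formula for such balls \citep{BenTalEtAl2013,Shapiro2017}. The theorem shows that no reformulation can do with fewer variables.

\begin{theorem}[Divergence balls]\label{thm:three}
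Let $S$ satisfy Assumption~\ref{asm} and let $\cW$ be a divergence ball as above. Then $\iden(\Rb)=\elic(\Rb)=3$. For $(z,\lambda,m)\in\A\times(0,\infty)\times\R$, put $\xi:=(S(z,y)-m)/\lambda$ and $\omega:=(\phi^*)'(\xi)$. The upper bound is attained by the score and the identification function
\[
m+\lambda\ep+\lambda\,\phi^*(\xi)\qquad\text{and}\qquad V_{z,\lambda,m}(y)=\big(\omega-1,\ \phi(\omega)-\ep,\ \omega\,D(z,y)\big)\,.
\]
\end{theorem}

\begin{proof}
Take an unbounded likelihood ratio $W$ with $\E[\phi(W)]<\infty$. By convexity, $1+\delta(W-1)\in\cW$ for small $\delta>0$. So $\cW$ contains unbounded elements and is neither trivial, nor a band, nor a ratio class. Theorem~\ref{thm:two} gives $\iden(\Rb)\ge3$.

For the upper bound, let $F_Y\in\Mc$, fix $z$, and put $X:=S(z,Y)$. We evaluate $\xi$ and $\omega$ at $Y$. For $W\in\cW$, Fenchel's inequality gives
\[
\E[WX]\le m+\lambda\E[\phi(W)]+\lambda\E[\phi^*(\xi)]\le m+\lambda\ep+\lambda\E[\phi^*(\xi)]\,,
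\]
with equality throughout if and only if $W=\omega$ and $\E[\phi(\omega)]=\ep$. Thus the expected score is at least $\rho(X)$. It equals $\rho(X)$ if and only if $\E[\omega]=1$ and $\E[\phi(\omega)]=\ep$, in which case $\partial\rho(X)=\{\omega\}$.

It remains to see that such $(\lambda,m)$ exist. Let $W^*\in\partial\rho(X)$. As $W=1$ is strictly feasible, there is a Lagrange multiplier $\lambda\ge0$ with $\lambda(\E[\phi(W^*)]-\ep)=0$ such that $W^*$ maximises $\E[WX]-\lambda\E[\phi(W)]$ over the likelihood ratios of finite divergence. As $X$ has no atoms, $\E[W^*X]<\operatorname{ess\,sup}X$, whereas bounded likelihood ratios come arbitrarily close to this supremum. Hence $\lambda>0$. By the intermediate value theorem there is an $m$ with $\E[\omega]=1$. By Fenchel's inequality this $\omega$ is the unique maximiser, so $\omega=W^*$ and $\E[\phi(\omega)]=\ep$.

Consequently, $(z,\lambda,m)$ minimises the expected score if and only if $z\in\Rb(F_Y)$ and the first two equations hold. By Lemma~\ref{lem:foc}, this is the case if and only if all three equations hold, and every $z\in\Rb(F_Y)$ occurs.
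\end{proof}

\begin{example}[Backtesting the Kullback-Leibler REF]
For $\phi(u)=u\log u-u+1$ we recover \eqref{eq:intro-KL}. The forecaster reports the REF $z$ together with $\lambda$ and $m$, and receives the score
\[
m+\lambda(\ep-1)+\lambda\exp\Big(\frac{S(z,y)-m}{\lambda}\Big)\,.
\]
A calibration test checks $\E[e^{\xi}]=1$, $\E[\xi e^{\xi}]=\ep$, and $\E[e^{\xi}D(z,Y)]=0$. Here $1/\lambda$ is the tilting parameter of \citet[Theorem~1]{MiaoPesenti2024}, and $m$ normalises the worst-case likelihood ratio. By Lemma~\ref{lem:foc}, $z$ is also a REF for the KL penalty with $\gamma=1/\lambda$. This is compatible with Theorem~\ref{thm:one} because $\lambda$ changes with the baseline distribution. Fixing $\gamma$ instead of $\ep$ reduces the complexity from three to one.
\end{example}

\subsection{Spectral uncertainty sets}

Let $\sigma\colon(0,1)\to[0,\infty)$ be non-decreasing with $\int_0^1\sigma\,du=1$. The \textbf{spectral set} $\cW_\sigma$ consists of the likelihood ratios with $\int_u^1q_W\le\int_u^1\sigma$ for all $u\in(0,1)$. It is an uncertainty set, and $\rho(X)=\int_0^1\sigma q_X\,du$ is the spectral risk measure with spectrum $\sigma$. The next result is the counterpart, for the minimiser, of the results of \cite{FisslerZiegel2016} and \cite{FrongilloKash2021} on the value.

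\begin{theorem}[Spectral sets]\label{thm:spectral}
Let $S$ satisfy Assumption~\ref{asm}, and let $N\in\{0,1,\dots,\infty\}$ be the number of points in the support of the measure $d\sigma$ on $(0,1)$. Then the REF of $\cW_\sigma$ satisfies $\iden(\Rb)=\elic(\Rb)=N+1$.
\end{theorem}

\begin{proof}
Let $X$ be bounded without atoms. Each $W\in\partial\rho(X)$ equals $q_W(F_X(X))$, and so
\[
\E[WX]=\operatorname{ess\,inf}X+\int_{(0,1)}\Big(\int_u^1q_W\Big)\,dq_X(u)\,.
\]
As $q_X$ is strictly increasing, optimality forces $\int_u^1q_W=\int_u^1\sigma$ on a dense set of $u$. Hence $\partial\rho(X)=\{\sigma(F_X(X))\}$.

\smallskip\noindent\underline{Part 1:} For the upper bound let $N<\infty$, so that $\sigma(u)=a+\sum_{j=1}^Nb_j\Id_{\{u>u_j\}}$ a.e., with $b_j>0$. The function $t\mapsto(1-u_j)t+\E[(X-t)^+]$ has minimum $\int_{u_j}^1q_X$, attained exactly where $F_X(t)=u_j$ \citep{RockafellarUryasev2002}. By Lemma~\ref{lem:foc}, the minimisers $(z,t_1,\dots,t_N)$ of the expectation of
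\[
a\,S+\sum_{j=1}^Nb_j\big((1-u_j)t_j+(S-t_j)^+\big)
\]
are therefore the points at which $\Id_{\{S\le t_j\}}-u_j$, $j\le N$, and $\big(a+\sum_jb_j\Id_{\{S>t_j\}}\big)D$ have mean zero. Their first components form $\Rb$. Thus $\elic(\Rb)\le N+1$.

\smallskip\noindent\underline{Part 2:} Suppose that $k$ equations identify $\Rb$, and apply Lemma~\ref{lem:structure} to the uniform law. Call $\eta\in L^\infty[0,1]$ admissible if $\int\eta\,d\ell=0$ and $\int f_j\eta\,d\ell=0$ for $j>p$, and write $\Lambda_\eta(x):=\int_0^x\eta\,d\ell$. For admissible $\eta$ and small $|s|$, Lemma~\ref{lem:structure}~$i)$ applies to the density $1+s\eta$ and shows that
\begin{equation}\label{eq:spectral}
x\mapsto\sigma\big(x+s\Lambda_\eta(x)\big)\quad\text{belongs to }\cG\,.
\end{equation}

Let $N<\infty$. The step functions in \eqref{eq:spectral} span a finite-dimensional space, so their jumps lie in a fixed finite set. The $j$-th jump solves $x+s\Lambda_\eta(x)=u_j$ and is continuous in $s$. It therefore stays at $u_j$, which means $\Lambda_\eta(u_j)=0$. On the functions with $\int\eta\,d\ell=0$, the $N$ linearly independent functionals $\eta\mapsto\Lambda_\eta(u_j)$ thus vanish on a subspace of codimension at most $k-p$. Hence $N\le k-p\le k-1$.

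Let $N=\infty$. Choose $k+1$ disjoint open intervals in $(0,1)$, each containing $k+1$ points of the support of $d\sigma$. By counting dimensions, each interval supports an admissible $\eta$ with $\Lambda_\eta(u)>0$ at one of these points $u$. For small $s>0$, the function $\sigma(x+s\Lambda_\eta(x))-\sigma(x)$ lies in $\cG$ by \eqref{eq:spectral}. It vanishes outside the interval and is positive for $x$ just to the left of $u$. This yields $k+1$ linearly independent elements of $\cG$, contradicting $p\le k$.
\end{proof}

In particular, if $\sigma$ is strictly increasing on some interval, then no finite number of moment equations identifies the REF.

\section{Conclusion}

For real-valued forecasts with a regular score, and for convex, law-invariant, weakly compact reweightings of the baseline, we have determined when robustness is compatible with elicitability. The KL penalty is the only non-trivial choice for which the REF can be scored on its own. Among non-trivial uncertainty sets, only the density bands and the density ratio classes can be tested with two equations. The KL ball of \cite{MiaoPesenti2024} requires exactly three equations, or three forecasts, for every positive tolerance and every regular score.

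We have not determined the elicitation complexity of the density ratio classes, for which we only show that it is at least two. Our arguments also do not cover vector-valued functionals, such as the pair of Value-at-Risk and ES, or sets outside Definition~\ref{def:penalty}, such as total variation and Wasserstein balls. By Remark~\ref{rem:scope}, the answer for Wasserstein balls is different.

\end{document}
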